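# Can the Global Model Alone Reveal Every Client in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian linear model of federated learning (FL), the generalization error of FedAvg depends on the clients' ground truths only through their mean and their mean squared spread. We ask whether the global models hide everything else. We show that they determine every client's ground truth, up to relabeling, even with full participation, fresh data in each round, and no access to individual updates. The only exception is local training to convergence with at least as many samples $n$ as parameters $p$, which reveals only the mean. For $n$ proportional to $p$, we find the minimax reconstruction error up to absolute constants, explicitly in the number of rounds, the number of clients $m$, and the number of local updates $K$. Reconstruction takes order $m^4p$ rounds, with a coefficient that grows exponentially in $K$ at a fixed batch size. There are exactly two exceptional tunings: the learning rate $2/(3K-1)$ with $K\ge2$, and local interpolation with $p=2n$. At these, the number of rounds jumps to $p^{2+o(1)}$.

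## 1 Introduction

In FedAvg [2], clients improve a shared model on their own data and a server averages the results. Ju, Yang, Liu, Liang and Shroff [1] computed its generalization error in closed form for a linear model. In their model, client $i$ has its own ground truth $w_i$, draws fresh Gaussian samples in each round, and performs $K$ local updates, with $K=1$, $K<\infty$ or $K=\infty$.

For stationary and balanced clients, these formulas contain very little about the individual $w_i$. The expected global model depends only on their mean, and the expected error involves just one more number, their mean squared spread. If clients used population gradients, the entire trajectory would depend only on the mean. Under secure aggregation [3], the global models are all that the server sees. This suggests the following question.

> **(Q)** Do the global models determine the individual clients' ground truths? If so, how many rounds are needed, and how do local updates change that number?

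The answer comes from the sampling noise. Each client's noise is slightly stretched and skewed along the direction of its own ground truth, and averaging does not erase these marks. Our contributions are as follows.

- We decide identifiability for every $K$ and $n$ and every $p\ge3$, with no condition on the ground truths (Theorem 1).
- In high dimension, we prove matching upper and lower bounds on the error of reconstructing well-separated clients from a single training run (Theorem 2). The lower bound applies to every estimator, and the dependence on all system parameters is sharp.
- We locate all tunings at which $O(p)$ rounds never suffice, and prove that the number of rounds there is $p^{2+o(1)}$ (Theorem 3).

Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 proves Theorem 1. Section 6 outlines the other proofs, which appear in full in the supplemental material, and Section 7 concludes.

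## 2 Related Work

**1) Generalization of FL in linear models.** Our model, the three regimes of $K$, and the second-moment recursion come from [1]. That work evaluates the expected error. We need the distribution of each round, including its first correction to the Gaussian limit.

**2) Leakage about individual clients.** Driouich et al. [4] and Diana et al. [5] reconstruct a client's least-squares model from that client's own messages, which secure aggregation hides. Known attacks on aggregates exploit changing participation [6–8], a dishonest server [9], the structure of a neural network layer [10], or a decentralized topology [11]. None of these is available here.

So et al. [6] observe that clients who always participate together cannot be separated, in a model where the local updates stay fixed across rounds. Theorem 1 shows that this protection does not extend to the ground truths when updates are stochastic. Elkordy et al. [12] bound the mutual information between one dataset and the aggregates by $O(1/m)$ per round, for $K=1$ and identically distributed clients. We study a different quantity, the recovery of heterogeneous ground truths. To our knowledge, neither an attack nor a sharp lower bound was known for this problem.

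**3) Moment methods.** Recovering components from second and third moments by whitening is standard [13]. It has been applied to mixtures of regressions [14] and to gradient inversion [15]. Lower bounds governed by the first informative moment are familiar from multi-reference alignment [16]. Our Lemma 2 is a uniform Edgeworth expansion in the spirit of [17]. We also use Assouad's method [18] and standard concentration tools [19]. Unlike a mixture sample, each of our observations is a sum over all components, and the observations form a Markov chain.

## 3 System Model

### 3.1 Ground Truths and Training Samples

There are $m\ge3$ clients and $p\ge3$ parameters. In each round, client $i$ receives features $X\in\mathbb R^{p\times n}$ and labels $X^\top w_i+\epsilon$.

**Assumption 1.** The entries of $X$ are $\mathcal N(0,1)$ and those of $\epsilon$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. All entries are independent, also across clients and rounds.

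Let $\hat w_t$ be the global model after round $t$, with $\hat w_0$ fixed. Following [1], put
$$w^*=\frac1m\sum_iw_i,\qquad \gamma_i=w^*-w_i,\qquad \Delta_t=w^*-\hat w_t .$$

### 3.2 Federated Learning Process

Client $i$ starts round $t$ with the residual $v_i=w_i-\hat w_{t-1}=\Delta_{t-1}-\gamma_i$. Local training turns a residual $v$ into a new residual $u(v)$.

**$K<\infty$ (including $K=1$).** The client splits its data into $K$ batches of size $b=n/K$. With learning rate $\alpha>0$, batch $k$ maps $v$ to $v-\frac\alpha bX_k(X_k^\top v+\epsilon_k)$.

**$K=\infty$.** If $n<p$, the client moves to the nearest interpolator, so $u(v)=v-X(X^\top X)^{-1}(X^\top v+\epsilon)$. If $n\ge p$, it computes the least-squares solution, so $u(v)=-(XX^\top)^{-1}X\epsilon$.

In every case $u(v)=Mv+\xi$, where $(M,\xi)$ has the same law as $(OMO^\top,O\xi)$ for every orthogonal $O$. The server averages the local models, so that
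$$\Delta_t=\frac1m\sum_iu_i(\Delta_{t-1}-\gamma_i),$$
with independent copies $u_i$ in each round.

### 3.3 Reconstruction Metric

Let $\Gamma=[\gamma_1,\dots,\gamma_m]$, and define
$$S=\Gamma\Gamma^\top,\qquad \mathcal T(x)=\sum_i(\gamma_i\cdot x)^3 .$$
Fix $\gamma>0$ and $D\ge0$. The class $\mathcal W$ consists of the configurations $(w_i)$ such that

- $\frac1m\sum_i\|\gamma_i\|^2=\gamma^2$ and $\|\Delta_0\|\le D$;
- $S$ has rank $m-1$, with nonzero eigenvalues in $[\gamma^2/2,\,2\gamma^2]$.

The second condition holds for a regular simplex. It also holds with probability tending to one as $p\to\infty$ if the $w_i$ are i.i.d. isotropic Gaussian vectors and $\gamma^2$ is their realized spread.

An observer knows the system parameters, including $\gamma$, sees $\hat w_0,\dots,\hat w_T$, and outputs $\tilde w_1,\dots,\tilde w_m$. Averaging is symmetric in the clients, so the loss must allow a permutation $\pi$:
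$$\ell=\min\Big\{1,\ \min_\pi\frac1{m\gamma^2}\sum_i\|\tilde w_{\pi(i)}-w_i\|^2\Big\},\qquad 
\mathcal R_p(T)=\inf_{\tilde w}\ \sup_{\mathcal W}\ \mathbb E\,\ell .$$

### 3.4 Extra Notations

We write $x\cdot y=x^\top y$, also for complex vectors, and call $z$ *isotropic* if $z\cdot z=0$. The $l$-th cumulant is $\operatorname{cum}_l$, and $\Pi_E$ is the orthogonal projection onto $E$. Matrices carry the operator norm unless $\|\cdot\|_F$ is written. Cubic forms are identified with symmetric tensors and carry the supremum norm on the unit sphere. The squared Hellinger distance is $H^2=\int(\sqrt f-\sqrt{f'})^2$.

The constants $c,C>0$ are absolute. Constants hidden in $O(\cdot)$ may depend on the fixed system parameters, and $\tilde O(\cdot)$ also hides powers of $\log p$. A quantity is *negligible* if it is $O(p^{-q})$ for every $q$. Finally, $\delta=p^{-1/2}$ and $t_0=\lceil\log^2p\rceil$.

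## 4 Main Results

### 4.1 What the Global Models Determine

**Theorem 1.** *Let the $w_i$ be arbitrary.*

1. *If $K<\infty$, or if $K=\infty$ and $n<p$, then the law of $(\hat w_1,\hat w_2)$ determines the multiset $\{w_1,\dots,w_m\}$.*
2. *If $K=\infty$ and $n\ge p$, then the law of the whole trajectory depends on the $w_i$ only through $w^*$.*

**Insight 1) The interpolation threshold is also a disclosure threshold.** For $K=\infty$, the generalization error has its double-descent peak at $p=n$. In the over-parameterized regime every client is identifiable. In the under-parameterized regime only their mean is.

### 4.2 The Number of Rounds

We now take a high-dimensional limit. Put $r=n/p$. For $K<\infty$, also put $a=1-\alpha$, $\beta=b/p$ and $\mathcal A=a^2+\alpha^2/\beta$. Define the following constants.

| | $K<\infty$ | $K=\infty$ |
|---|---|---|
| $\mu$ | $a^K$ | $1-r$ |
| $c_0$ | $\mathcal A^K-a^{2K}$ | $r(1-r)$ |
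| $c_1$ | $\sigma^2\alpha^2\beta^{-1}\sum_{k=0}^{K-1}\mathcal A^k$ | $\sigma^2r/(1-r)$ |
| $k_2$ | $K\alpha^2a^{2K-2}/\beta$ | $r(1-r)$ |
| $k_3$ | $K\alpha^3a^{3K-4}\big((3K-1)\alpha-2\big)/\beta^2$ | $2r(1-r)(2r-1)$ |

Further, let
$$J=\mu^2+\frac{c_0}m,\qquad R=\frac{c_0\gamma^2+c_1}{m(1-J)},\qquad V=c_0(R+\gamma^2)+c_1=m(1-\mu^2)R .$$
Here $R$ is the limiting generalization error given by the general recursions of [1]. (For $K=\infty$ these give the heterogeneity term $r(1-r)\gamma^2/m$, which we use in place of the $r\gamma^2$ printed in the simplified formula there.)

**Assumption 2.** We let $p\to\infty$ with $m,K,\alpha,\sigma,\gamma,D,r$ fixed. We require $\alpha<1$ if $K<\infty$, and $r<1$ if $K=\infty$. Training is stable, meaning $J<1$.

**Theorem 2.** *Under Assumptions 1 and 2, let*
$$\tau^*=\frac{m^2V^2}{k_2^2\gamma^4}+\frac{m^4V^3}{k_3^2\gamma^6}, \tag{1}$$
*with $\tau^*=\infty$ if $k_3=0$. There are absolute constants $c,C>0$ such that, for every $\tau>0$,*
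$$c\min\Big\{1,\frac{\tau^*}\tau\Big\}\le\liminf_{p\to\infty}\mathcal R_p(\lceil\tau p\rceil)\le\limsup_{p\to\infty}\mathcal R_p(\lceil\tau p\rceil)\le C\min\Big\{1,\frac{\tau^*}\tau\Big\}.$$

**Insight 2) The cost of reconstruction grows as the fourth power of the number of clients.** The first term of (1) is the cost of finding the span of the $\gamma_i$. The second is the cost of separating the clients within that span. For $K=1$, with $\rho=(R+\gamma^2+\sigma^2)/\gamma^2$,
$$p\tau^*=p\,m^2\rho^2+\tfrac14\,n\,m^4\rho^3 .$$
Whenever $k_3\ne0$, a run with $T/p\to\infty$ reveals all clients with vanishing error.

**Insight 3) Local updates delay reconstruction exponentially.** Fix $\alpha$ and $\beta$ with $\mathcal A<1$, and let $K$ grow in (1). The generalization error $R$ tends to a finite limit, while $\tau^*$ grows like $K^{-4}(1-\alpha)^{-6K}$. For $K=\infty$, $\tau^*$ grows like $(1-r)^{-5}$ as $r$ approaches the threshold of Theorem 1.

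### 4.3 Two Exceptional Tunings

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $k_3=0$, that is,*
$$2\le K<\infty\ \text{ and }\ \alpha=\frac2{3K-1},\qquad\text{or}\qquad K=\infty\ \text{ and }\ p=2n .$$
*Then, for every $\nu\in(0,1)$,*
$$\liminf_{p\to\infty}\mathcal R_p(\lceil p^{2-\nu}\rceil)\ge c,\qquad \lim_{p\to\infty}\mathcal R_p(\lceil p^{2+\nu}\rceil)=0 .$$

**Insight 4) Tuning alone can delay reconstruction by a factor of about $p$.** At these tunings the leading informative skewness of a local update cancels. No noise is added, and $R$ varies smoothly through these parameter values. The effect therefore cannot be seen in the generalization error.

## 5 Proof of Theorem 1

In part 2, $u$ does not depend on $v$, so $\hat w_t=w^*-\frac1m\sum_i\xi_i$. This proves the claim.

For part 1, suppose that $(w_i)$ and $(w_i')$ give the same law. Since $\sigma>0$, $u(v)$ has full support, and hence so does $\hat w_1$. The law of $\hat w_2$ given $\hat w_1=w$ is weakly continuous in $w$. The two transition kernels therefore agree for every $w$.

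The noise $\xi$ may have few moments, so we use characteristic functions. For a unit vector $\omega$ and small $s,x$, define
$$\psi_s(\omega,x)=\log\mathbb E\exp\big(\mathrm i\,\omega\cdot(Mx+s\xi)\big).$$
Equality of the kernels implies that, for fixed $w$ and small $s$,
$$\sum_i\psi_s\big(\omega,s(w_i-w)\big)-\mathrm i\,s\,\omega\cdot\sum_iw_i \tag{2}$$
is the same for both configurations.

The matrix $M$ has all moments, so all $x$-derivatives of $\psi_s$ are jointly continuous in $(s,\omega,x)$. By Lemma 1(a), choose $l\ge m$ for which the cumulant coefficient $\kappa_l$ is nonzero. Expand $\psi_s$ in $x$ to order $l$. The remainder in (2) is $O(s^{l+1})$.

By rotation invariance, the term of degree $j$ is a combination of the functions $(\omega\cdot x)^{j-2k}\|x\|^{2k}$, with coefficients depending only on $s$. The coefficient of $(\omega\cdot x)^l$ tends to $\mathrm i^l\kappa_l/l!$ as $s\to0$.

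Let $z\neq0$ be isotropic. By Wick's formula, the spherical integral $\int(\omega\cdot x)^j(z\cdot\omega)^l\,d\omega$ vanishes for $j<l$ and is a positive multiple of $(z\cdot x)^l$ for $j=l$. Integrate (2) against $(z\cdot\omega)^l$, divide by $s^l$, and let $s\to0$. This gives
$$\sum_i(z\cdot w_i-z\cdot w)^l=\sum_i(z\cdot w_i'-z\cdot w)^l\qquad\text{for all }w .$$
Thus $\{z\cdot w_i\}$ and $\{z\cdot w_i'\}$ have the same first $m$ power sums, and they coincide by Newton's identities. Finally, choose $z$ so that $v\mapsto\operatorname{Re}(z\cdot v)$ is injective on the finite set of all $w_i$ and $w_i'$. ∎

## 6 Proof Sketch of Theorems 2 and 3

Define the normalized innovation and two signal strengths by
$$y_t=\sqrt{mp/V}\,(\Delta_t-\mu\Delta_{t-1}),\qquad \lambda_2=\frac{k_2\gamma^2}{mV},\qquad\lambda_3=\frac{k_3\gamma^3}{(mV)^{3/2}} .$$
Then $\tau^*=\lambda_2^{-2}+m\lambda_3^{-2}$.

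The observer knows $y_t$ up to a constant shift. Its covariance contains the spike $\lambda_2S/\gamma^2$, which must be found in dimension $p$. Its third moment contains $-\delta\lambda_3\mathcal T/\gamma^3$, which need only be estimated in dimension $m-1$. The pair $(S,\mathcal T)$ determines the clients stably, and this gives the upper bound.

For the lower bound, we rotate a regular simplex of clients, either within its span or out of it. An Edgeworth expansion shows that one round is informative only through its first three moments, up to an error $\tilde O(p^{-2})$ in $H^2$. The symmetry of the simplex removes every contribution except the two above.

When $k_3=0$, only the $\tilde O(p^{-2})$ term separates two simplices with the same span. That order is attained, because $\mathcal T$ reappears in a fourth cumulant with one index along the current error $\Delta_{t-1}$.

## 7 Conclusion

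The global models of FedAvg carry much more information about individual clients than their expected error suggests. We determined when the clients are identifiable and how many rounds their reconstruction takes, including two tunings at which the exponent of $p$ doubles. The quantitative results assume isotropic Gaussian features and well-separated clients, and they take $p\to\infty$ before $m$ or $K$ grows. Relaxing these conditions remains open.

# Supplemental Material

| Section | Content |
|---|---|
| A | four useful lemmas |
| B | lower bounds in Theorems 2 and 3 |
| C | upper bound in Theorem 2 |
| D | upper bound in Theorem 3 |

## A Useful Lemmas

Lemma 1 computes the cumulants of a local update. Lemmas 2 and 3, stated under Assumption 2, describe one round and the whole trajectory. Lemma 4 recovers the clients from $S$ and $\mathcal T$.

**Lemma 1.** *Let $K<\infty$ or $n<p$. There are numbers $\kappa_l$ such that*
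$$\operatorname{cum}_l(x\cdot Mv)=\kappa_l(x\cdot v)^l+(x\cdot x)\,q_l, \tag{3}$$
*where $q_l$ is a polynomial in $x\cdot x$, $x\cdot v$ and $\|v\|^2$. If $\xi$ has $l$ moments, then (3) also holds for $u(v)$, with the same $\kappa_l$ and a different $q_l$. Moreover:*

*(a) $\kappa_l\ne0$ for infinitely many $l$.*

*(b) Under Assumption 2, $\kappa_l=k_lp^{1-l}+O(p^{-l})$ for $l=2,3$. If $k_3=0$, then $p^3\kappa_4$ tends to a limit $k_4<0$. For bounded $v$,*
$$\mathbb Eu(v)=\mu v,\qquad \operatorname{Cov}u(v)=\kappa_2vv^\top+\frac{c_0\|v\|^2+c_1+O(1/p)}p\,I. \tag{4}$$

*Proof.* The cumulant is an orthogonally invariant polynomial in $(x,v)$, hence a polynomial in the three inner products. It is homogeneous of degree $l$ in $x$ and has degree at most $l$ in $v$. The only possible monomial free of $x\cdot x$ is therefore $(x\cdot v)^l$. The part of degree $l$ in $v$ does not involve $\xi$. This proves both versions of (3). We now compute $\kappa_l$ using an isotropic $z$.

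*Case $K<\infty$.* For a standard Gaussian vector $g$, Wick's formula gives $\mathbb E(z\cdot g)^l(g\cdot v)^l=l!\,(z\cdot v)^l$. These are the moments of $z\cdot v$ times a standard exponential variable. Summing over a batch and conditioning step by step yields
$$\mathbb E(z\cdot Mv)^l=\mathbb E\zeta^l\,(z\cdot v)^l,\qquad \zeta=\prod_{k=1}^K\Big(1-\frac{\alpha\mathsf G_k}b\Big),$$
where the $\mathsf G_k$ are independent $\mathrm{Gamma}(b,1)$ variables. Thus $\kappa_l=\operatorname{cum}_l(\zeta)$.

Since $\mathbb E\mathsf G_k^{2l}\ge(2l)!$, Minkowski's inequality shows that the series $\sum_l\mathbb E\zeta^l\,s^l/l!$ is not entire. It is therefore not the exponential of a polynomial, which proves (a).

The central moments of $\mathsf G_k/b$ of orders 2, 3 and 4 are $b^{-1}$, $2b^{-2}$ and $3b^{-2}+6b^{-3}$. Expanding $\mathbb E\zeta^l=(\mathbb E(1-\alpha\mathsf G_1/b)^l)^K$ in $1/b$ gives $k_2$, $k_3$ and
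$$k_4=K\alpha^4a^{4K-6}\beta^{-3}\big[6a^2-24(K-1)\alpha a+(K-1)(16K-20)\alpha^2\big].$$
If $k_3=0$, then $a=\frac32(K-1)\alpha$, and the bracket equals $\frac12\alpha^2(K-1)(5-13K)<0$.

*Case $K=\infty$.* Here $M=I-P$, where $P$ is a uniformly random projection of rank $n$. For fixed $x$,
$$Px=Bx+\sqrt{B(1-B)}\,\|x\|\,\omega, \tag{5}$$
where $B\sim\mathrm{Beta}(\frac n2,\frac{p-n}2)$ and $\omega$ is an independent uniform unit vector in $x^\perp$. Take orthonormal $v,e$ and $z=v+\mathrm ie$. Then
$$z\cdot Pv=B+\mathrm i\sqrt{B(1-B)}\,(e\cdot\omega),\qquad \mathbb E(e\cdot\omega)^2=\frac1{p-1},\qquad\mathbb E(e\cdot\omega)^4=\frac3{p^2-1}.$$
The Beta moments now give
$$\kappa_2=\frac{r(1-r)(p-2)}{(p-1)(p+2)},\qquad \kappa_3=\frac{2r(1-r)(2r-1)(p-4)}{(p-1)(p+2)(p+4)} .$$
For $r=\frac12$ they also give
$$16\kappa_4=\frac{3(p-2)}{(p+6)(p^2-1)}-\frac{3(p-2)^2}{(p-1)^2(p+2)^2}=-\frac6{p^3}+O(p^{-4}).$$
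Since $M$ is bounded, $\mathbb Ee^{sz\cdot Mv}$ is entire of exponential type in $s$. If it were the exponential of a polynomial, that polynomial would have degree at most one. This contradicts $\kappa_2\ne0$ and proves (a).

Finally, (4) follows from (3) by taking the trace and using the single-client formulas of [1]. One gradient step maps $\|v\|^2$ in expectation to $(a^2+\alpha^2\frac{p+1}b)\|v\|^2+\alpha^2\sigma^2\frac pb$. Interpolation maps it to $(1-r)\|v\|^2+\frac{n\sigma^2}{p-n-1}$. ∎

For the next lemma, let $W$ be a subspace of bounded dimension and let $v_1,\dots,v_m\in W$ have bounded norms. Define
$$\bar u=\frac1m\sum_iu_i(v_i),\quad Z=(\Pi_W\bar u,\|\bar u\|^2),\quad Y=\sqrt p\,(Z-\mathbb EZ),\quad\Sigma=\mathbb EY^{\otimes2},\quad\Theta=\mathbb EY^{\otimes3}.$$
Given $Z$, the vector $\Pi_{W^\perp}\bar u$ is uniform on a sphere determined by $Z$. Hence $Z$ is a sufficient statistic for $\bar u$.

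**Lemma 2.** *The following statements hold uniformly in $W$ and the $v_i$, for large $p$.*

*(a) Each moment of $Y$ is bounded, $\Sigma^{-1}$ is bounded, and $\Theta=\tilde O(\delta)$.*

*(b) Let $\varphi$ be a centered Gaussian density with covariance $\Sigma+\tilde O(\delta)$. Up to a measure of negligible mass, the law of $Y$ is supported on $\|y\|\le\log p$ and has density $\varphi(y)\big(1+h(y)+\tilde O(\delta^2)\big)$ there. Here $h$ is a polynomial of degree at most 3 with coefficients $\tilde O(\delta)$.*

*(c) If a second family $v_i'\in W$ has $\mathbb EZ'=\mathbb EZ$ and $\Sigma'=\Sigma+\tilde O(\delta)$, then*
$$H^2(\bar u,\bar u')\le\big\|(\Sigma^{-1/2})^{\otimes2}(\Sigma'-\Sigma)\big\|_F^2+\big\|(\Sigma^{-1/2})^{\otimes3}(\Theta'-\Theta)\big\|_F^2+\tilde O(\delta^4).$$

*Proof.* **Step 1: a representation in bounded dimension.** Conditioning on $X_k^\top v+\epsilon_k$ shows that one gradient step has the law of
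$$v\mapsto\Big(1-\frac{\alpha Q}b\Big)v-\frac{\alpha\sqrt Q}b\Big((\|v\|^2+\sigma^2)I-vv^\top\Big)^{1/2}g,$$
with independent $Q\sim\chi^2_b$ and $g\sim\mathcal N(0,I)$.

For $K=\infty$, given $P$, the vector $X(X^\top X)^{-1}\epsilon$ is spherical in the range of $P$. Its squared norm has the law of $\sigma^2\chi^2_n/\chi^2_{p-n+1}$, with independent numerator and denominator. Hence $u(v)$ has the law of $v-Px$, where $x=v+\sigma g/\sqrt Q$ and $Q\sim\chi^2_{p-n+1}$. We generate $Px$ by (5), building $B$ from two chi-square variables and taking $\omega$ to be the normalized projection onto $x^\perp$ of a second Gaussian vector.

In both cases $\bar u$ is built from a bounded number of chi-square variables and Gaussian vectors $g_j$. The statistic $Z$ depends on the $g_j$ only through their $W$-coordinates and the Gram matrix of their $W^\perp$-components. Applying the Bartlett decomposition to that Gram matrix gives
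$$Z=F(\delta G,\,1/p,\,v_1,\dots,v_m).$$
The vector $G$ has a bounded number of independent coordinates. Each is standard Gaussian, or standardized chi-square with degrees of freedom an increasing affine function of $p$.

At the base point $(\delta G,1/p)=(0,0)$, the vectors $g_j/\sqrt p$ are orthonormal and orthogonal to $W$. Since $\sigma>0$, all the square roots and normalizations above are smooth there. So $F$ is smooth near the base point, uniformly over bounded $v_i$.

**Step 2: nondegeneracy.** Let $A$ be the derivative of $F$ in its first argument at the base point. We claim that $A$ is onto.

First vary the $W$-coordinates of the last Gaussian vector of client 1. The derivative of $\Pi_W\bar u$ is a nonzero multiple of the compression to $W$ of either $((\|v\|^2+\sigma^2)I-vv^\top)^{1/2}$ or $I-xx^\top/\|x\|^2$. Both compressions are positive definite, the second because $x\notin W$.

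Next, at the base point the vectors $\Pi_{W^\perp}u_i$ are nonzero and mutually orthogonal. Rotate all Gaussian vectors of client 1 within $W^\perp$ so that $\Pi_{W^\perp}u_1$ turns toward $\Pi_{W^\perp}u_2$. This is a smooth curve in the Bartlett coordinates. It fixes $\Pi_W\bar u$ and changes $\|\bar u\|^2$ at a nonzero rate.

Thus $A$ is onto, and $(AA^\top)^{-1}$ is bounded by compactness.

**Step 3: expansion.** Put $L=\log p$. The event that $\|G\|$ exceeds any fixed positive multiple of $L$ is negligible. The representations in Step 1 also show that each moment of $Z$ is bounded for large $p$. Taylor's formula gives
$$Y=AG+\delta\,q(G)+\tilde O(\delta^2)\qquad\text{in }C^1\text{ on }\|G\|\le L^2,$$
where $q$ has degree at most 2 and bounded coefficients. Part (a) follows, together with $\Sigma=AA^\top+\tilde O(\delta)$.

By Stirling's formula, the density of $G$ on this ball is the standard Gaussian density times $1+\delta\cdot(\text{a cubic})+\tilde O(\delta^2)$. Let $G^\circ$ be the projection of $G$ onto $\ker A$. The map $G\mapsto(Y,G^\circ)$ is an $\tilde O(\delta)$ perturbation in $C^1$ of a linear isomorphism. It is therefore a diffeomorphism of the ball onto a set containing $\{\|Y\|\le L,\ \|G^\circ\|\le L\}$, and the complement of this last event is negligible.

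The inverse map is linear, plus $\delta$ times a quadratic, plus $\tilde O(\delta^2)$. Its Jacobian is a constant times $1+\delta\cdot(\text{an affine function})+\tilde O(\delta^2)$. Changing variables and integrating out $G^\circ$ proves (b) for the covariance $AA^\top$. Changing that covariance by $\tilde O(\delta)$ only adds a quadratic with coefficients $\tilde O(\delta)$ to $h$.

**Step 4: comparison.** Apply (b) to $Y$ and $Y'$ with the same density $\varphi$, of covariance $\Sigma$. By sufficiency and $\mathbb EZ=\mathbb EZ'$,
$$H^2(\bar u,\bar u')=H^2(Y,Y')\le\int(h-h')^2\varphi+\tilde O(\delta^4).$$
Expand $h-h'$ in the Hermite polynomials of $\varphi$. By (a) and (b), each coefficient equals the difference of the corresponding Hermite moments of $Y$ and $Y'$, up to $\tilde O(\delta^2)$. Both vectors are centered. So these differences vanish in degrees 0 and 1, and in degrees 2 and 3 they are the whitened tensors in (c). Parseval's identity, with weights $1/2!$ and $1/3!$, proves (c). ∎

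**Lemma 3.** *Let $\|\Delta_0\|$ be bounded and let $E$ be a deterministic subspace of bounded dimension. Outside a negligible event, for all $t\le p^3$,*
$$\|\Delta_t\|^2=R+J^t(\|\Delta_0\|^2-R)+\tilde O(\delta),\qquad \Pi_E\Delta_t=\mu^t\,\Pi_E\Delta_0+\tilde O(\delta).$$

*Proof.* As long as $\|\Delta_{t-1}\|^2\le\|\Delta_0\|^2+R+1$, apply Lemma 2 with $W=E+\operatorname{span}\{v_i\}$. By (4), the conditional mean of $Z$ is
$$\big(\mu\Delta_{t-1},\ J\|\Delta_{t-1}\|^2+(1-J)R+O(1/p)\big).$$
By Lemma 2(b), $Z$ is within $\delta\log p$ of this mean outside a negligible event. Take a union bound over $t$ and sum the two geometric series. The resulting estimate also keeps $\|\Delta_t\|^2$ in the required range, which closes the induction. ∎

**Lemma 4.** *If two configurations in $\mathcal W$ satisfy $\|S-S'\|\le\eta\gamma^2$ and $\|\mathcal T-\mathcal T'\|\le\eta\gamma^3$, then $\max_i\|\gamma'_{\pi(i)}-\gamma_i\|\le C\eta\gamma$ for some permutation $\pi$.*

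*Proof.* Scale so that $\gamma=1$. We may assume that $\eta$ is below a small absolute constant. Add a new coordinate $e_0$ and put $a_i=\gamma_i+e_0/\sqrt m$. The matrix $\Omega=\sum_ia_ia_i^\top=S+e_0e_0^\top$ has rank $m$ and nonzero spectrum in $[\frac12,2]$. Hence the vectors $b_i=\Omega^{-1/2}a_i$, defined with the pseudo-inverse, are orthonormal.

The maps $\Omega\mapsto\Omega^{\pm1/2}$ are $C$-Lipschitz on such matrices, by Cauchy's formula on a contour that surrounds $[\frac12,2]$ and excludes $0$. Moreover,
$$\sum_i\big(a_i\cdot(x+se_0)\big)^3=\mathcal T(x)+\frac{3s\,x^\top Sx+s^3}{\sqrt m}.$$
So the cubic forms $\sum_i(b_i\cdot x)^3$ and $\sum_i(b_i'\cdot x)^3$ differ by at most $C\eta$ in norm. By polarization, so do their gradients on the unit sphere.

Take $x=b_j'$ and put $t_i=b_i\cdot x$. Then $\|\sum_it_i^2b_i-x\|\le\eta'$ with $\eta'=C\eta$. The inner product with $x$ gives $\sum_it_i^3\ge1-\eta'$. Since $\sum_it_i^2\le1$, some $t_i$ is at least $1-\eta'$. For that index,
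$$\|x-b_i\|\le\eta'+2(1-t_i^2)\le5\eta' .$$
The assignment $j\mapsto i$ is injective because the $b_j'$ are orthonormal. Multiplying back by $\Omega^{1/2}$ and $\Omega'^{1/2}$ finishes the proof. ∎

## B Proof of the Lower Bounds in Theorems 2 and 3

**Step 1: two families of configurations.** Take $w^*=\hat w_0$, so that $\Delta_0=0$ and observing $\hat w_t$ is the same as observing $\Delta_t$. Let $(\gamma_i)$ be a regular simplex with $\|\gamma_i\|=\gamma$, spanning a subspace $U$. Put $m_0=\max\{2,\lfloor m/2\rfloor\}$.

For $m\ge4$ and $j\le m_0$, let $f_j$ be the unit vector along $\gamma_{2j-1}-\gamma_{2j}$. These vectors are orthonormal, and each $\gamma_i$ is orthogonal to all but at most one of them. For $m=3$, let $f_1,f_2$ be any orthonormal basis of $U$. Let $(f_l)_{l>m_0}$ be an orthonormal basis of $U^\perp$. For $0<\varepsilon\le\frac18$, consider two choices:

- Family I: $\mathcal I=\{(j,l):j<l\le m_0\}$ and $\theta=\varepsilon/\sqrt{m_0}$.
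- Family II: $\mathcal I=\{(j,l):j\le m_0<l\}$ and $\theta=\varepsilon/\sqrt p$.

For signs $s\in\{\pm1\}^{\mathcal I}$, define
$$\Lambda_s=\theta\sum_{(j,l)\in\mathcal I}s_{jl}(f_lf_j^\top-f_jf_l^\top),\qquad O_s=e^{\Lambda_s}.$$
The configuration indexed by $s$ is $(O_s\gamma_i)_i$, which lies in $\mathcal W$. In both families, for large $p$ and uniformly random $s$,
$$\|O_s\gamma_i-\gamma_i\|\le\|\Lambda_s\gamma_i\|\le2\varepsilon\gamma,\qquad|\mathcal I|\theta^2\ge\frac{m_0\varepsilon^2}4,$$
$$\mathbb E\|O_s-I-\Lambda_s\|_F^2\le\tfrac14\mathbb E\operatorname{tr}\Lambda_s^4\le m_0\varepsilon^4 .$$

**Step 2: reduction to neighbors.** Call two sign vectors *neighbors* if they differ in one coordinate. Suppose that the trajectory laws of all neighbors are within total variation distance $\frac12$. We claim that $\mathcal R_p(T)\ge c\varepsilon^2$.

Since $\sqrt\ell$ is a pseudometric, we may replace any estimate by the nearest member $(\hat O\gamma_i)_i$ of the family, losing a factor of at most 4. Each vertex moves by at most $\gamma/4$. So between two members the identity permutation is optimal and the truncation in $\ell$ is inactive. Therefore
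$$m\ell\ge\sum_{\mathcal I}\big(f_l^\top(\hat O-O_s)f_j\big)^2\ge\frac12\sum_{\mathcal I}\big(f_l^\top\hat Of_j-\theta s_{jl}\big)^2-\|O_s-I-\Lambda_s\|_F^2 .$$
Any guess of $s_{jl}$ is wrong with probability at least $\frac14$. Hence $m\,\mathbb E\ell\ge m_0\varepsilon^2(\frac1{32}-\varepsilon^2)\ge m_0\varepsilon^2/64$, and the claim follows from $m_0\ge m/3$.

**Step 3: one round.** Let $\Gamma,\Gamma'$ belong to neighbors, and let $E$ be the sum of their column spaces. The exponential is 1-Lipschitz in Frobenius norm on skew-symmetric matrices, so $\|\Gamma-\Gamma'\|_F\le C\theta\gamma$. Telescoping the tensor products and using $\|\Gamma\|,\|\Gamma'\|\le\sqrt2\gamma$ gives
$$\|S-S'\|_F\le C\theta\gamma^2,\qquad\|\mathcal T-\mathcal T'\|_F\le C\theta\gamma^3. \tag{6}$$

Fix a current state $\Delta$ with bounded norm and $\Pi_E\Delta=\tilde O(\delta)$. Apply Lemma 2 with $W=E\oplus\mathbb Re$, where $e\perp E$ is a unit vector chosen so that $\Delta\in W$. The mean $\mathbb EZ$ depends only on $\Delta$ and $\gamma$, so $\mathbb EZ=\mathbb EZ'$.

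Since $u$ is affine in $v$, both $\Sigma$ and $\Theta/\delta$ are polynomials of degree at most 6 in the coordinates of the $v_i$. By Lemma 2(a) they are $\tilde O(1)$ on bounded sets. Their first and second derivatives are then also $\tilde O(1)$, because all norms on a finite-dimensional space of polynomials are equivalent.

A superscript $0$ will denote the value obtained by replacing $\Delta$ with $\Pi_{E^\perp}\Delta$. After this replacement, the law of $Z$ is invariant under all orthogonal maps of $E$ that permute the simplex. These maps fix no common nonzero vector of $E$. Hence $\Sigma^0$ is block diagonal, with one block on $E$ and one on the two remaining coordinates. By (4), if $\|\Delta\|^2=R+o(1)$, then
$$\Sigma^0|_E\succeq\frac V{2m}\,I. \tag{7}$$
Also, after the replacement, the law of $Z'$ is the image of that of $Z$ under an orthogonal map of $E$.

*Family I.* Here $E=U$ and $S=S'$. The permutations of the simplex act on $U$ by the standard representation, which is absolutely irreducible. So a permutation-invariant tensor with at most two indices in $U$ is invariant under every orthogonal map of $U$, and is the same for both configurations.

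This applies to all of $\Sigma^0$. It also applies to the derivative of $\Sigma$ with respect to $\Pi_U\Delta$ at $0$, except for the derivative of the $U\times U$ block. That block is exactly the same for both configurations, because it depends on them only through $S$. Taylor's formula therefore gives $\Sigma'-\Sigma=\tilde O(\delta^2)$.

Likewise, $\Theta^0$ and $\Theta'^0$ can differ only in the block with all three indices in $U$. In (3), $q_3$ is $x\cdot v$ times a function of $\|v\|^2$. Its sum over the clients vanishes for $x\in U$, because the $\|v_i\|$ are equal and $\sum_i\gamma_i=0$. Thus
$$\Theta'-\Theta=-p^{3/2}m^{-3}\kappa_3(\mathcal T'-\mathcal T)+\tilde O(\delta^2).$$
When $\|\Delta\|^2=R+o(1)$, Lemma 2(c), (6) and (7) give
$$H^2\le\frac{C\lambda_3^2\varepsilon^2}{mp}+\tilde O(p^{-2}). \tag{8}$$

*Family II.* Now $\Gamma'-\Gamma=O(\delta)$, so $\Theta'-\Theta=\tilde O(\delta^2)$. The difference $\Sigma'-\Sigma$ is a polynomial in $\Delta$ of size $\tilde O(\delta)$ on bounded sets. Setting $\Pi_E\Delta=0$ therefore changes it by $\tilde O(\delta^2)$. The matrices $\Sigma^0$ and $\Sigma'^0$ differ only on $E$, so (4) gives
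$$\Sigma'-\Sigma=p\kappa_2m^{-2}(S'-S)+\tilde O(\delta^2).$$
When $\|\Delta\|^2=R+o(1)$, we obtain
$$H^2\le\frac{C\lambda_2^2\varepsilon^2}p+\tilde O(p^{-2}). \tag{9}$$

Without the condition $\|\Delta\|^2=R+o(1)$, both families still satisfy $H^2=\tilde O(1/p)$.

**Step 4: all rounds.** Call a state *good* at time $t$ if it satisfies the estimates of Lemma 3 for $E$. Let $\mathbb P,\mathbb P'$ be the two trajectory laws. Let $\mathbb Q$ follow the kernel of $\mathbb P'$ at good states and that of $\mathbb P$ elsewhere. By Lemma 3, $\mathrm{TV}(\mathbb Q,\mathbb P')$ is negligible.

Integrating the Hellinger affinity backward in time bounds $H^2(\mathbb P,\mathbb Q)$ by the sum of the one-round bounds. The first $t_0$ rounds contribute $o(1)$, and (8) or (9) applies afterward. Since $\mathrm{TV}\le H$, Step 2 applies whenever this sum is at most $\frac19$.

For $T=\lceil\tau p\rceil$, we may thus take
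$$\varepsilon^2=c\min\Big\{1,\frac m{\tau\lambda_3^2}\Big\}\ \text{ in Family I},\qquad\varepsilon^2=c\min\Big\{1,\frac1{\tau\lambda_2^2}\Big\}\ \text{ in Family II}.$$
The larger of the two proves the lower bound in Theorem 2. If $k_3=0$ and $T=\lceil p^{2-\nu}\rceil$, then the sum of (8) is $o(1)$ with $\varepsilon=\frac18$. This proves the lower bound in Theorem 3. ∎

## C Proof of the Upper Bound in Theorem 2

Since $\ell\le1$, we may assume $\tau\ge\tau^*$. We have $k_2\le c_0$, so $\lambda_2\le1/m$ and $\tau\ge9$.

Split the run into two halves and discard the first $t_0$ rounds of each. This leaves $N\sim\tau p/2$ rounds per half. We stop the process if the estimates of Lemma 3 fail, which has negligible probability. The observer can compute
$$o_t=-\sqrt{mp/V}\,(\hat w_t-\mu\hat w_{t-1})=y_t-\sqrt{mp/V}\,(1-\mu)w^* .$$
By (4) and Lemma 3, the $y_t$ are martingale differences with conditional covariance
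$$(1+\tilde O(\delta))I+\mathsf C_t\preceq3I,\qquad \mathsf C_t=\frac{p\kappa_2}V\Big(\Delta_{t-1}\Delta_{t-1}^\top+\frac Sm\Big). \tag{10}$$

**Step 1: estimating $w^*$ and $S$ from the first half.** Apply Lemma 2(b) with $W=\operatorname{span}\{v_i\}$. Outside a negligible event, the law of $\Pi_Wy_t$ is dominated by twice a centered Gaussian law with covariance at most $3I$. The remaining component is uniform on a sphere of radius at most $2\sqrt p$. If we set $y_t=0$ on the exceptional event, it becomes conditionally sub-Gaussian with an absolute constant, and its first two moments change negligibly.

Let $\bar y$ be the average over the first half. Apply the martingale forms of Hoeffding's and Bernstein's inequalities on a $\frac14$-net of the sphere with at most $9^p$ points. Since $N\ge p$, with probability tending to one,
$$\|\bar y\|+\Big\|\frac1N\sum_t\big(y_ty_t^\top-\mathbb E_{t-1}y_ty_t^\top\big)\Big\|\le C\sqrt{p/N}. \tag{11}$$
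The average of the $o_t$ therefore yields an estimate $\tilde w^*=w^*+O(N^{-1/2})$.

The sequence $\Delta_t$ is a geometric filter of $\sqrt{V/(mp)}\,y_t$. By Young's convolution inequality, (10) and (11), every unit vector $x$ satisfies $\sum_t(x\cdot\Delta_{t-1})^2=O(1+N/p)$. Thus the average of $\Delta_{t-1}\Delta_{t-1}^\top$ has norm $O(1/p)$.

Let $\hat S$ be $\gamma^2/\lambda_2$ times the difference between the sample covariance of the $o_t$ and $I$. We conclude that, with probability tending to one,
$$\eta_2:=\frac{\|\hat S-S\|}{\gamma^2}\le\frac C{\lambda_2}\sqrt{\frac pN}+\tilde O(\delta). \tag{12}$$
Let $\hat U$ be the span of the top $m-1$ eigenvectors of $\hat S$. Weyl's inequality gives $\|\Pi_{\hat U^\perp}S\|\le2\eta_2\gamma^2$, so $\|\Pi_{\hat U^\perp}\Gamma\|\le C\eta_2\gamma$. It follows that
$$\|\mathcal T\circ\Pi_{\hat U}-\mathcal T\|\le C\eta_2\gamma^3. \tag{13}$$

**Step 2: estimating $\mathcal T$ from the second half.** Draw a uniform unit vector $e\perp\hat U$. Then $\Gamma^\top e\to0$ in probability. Condition on $e$ and the first half, and apply Lemma 3 from the midpoint with $E=\hat U+\mathbb Re+\operatorname{span}\{\gamma_i\}$.

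For $x\in\hat U$, the vector $z=x+\mathrm i\|x\|e$ is isotropic. By (3), uniformly over unit $x$,
$$\mathbb E_{t-1}(z\cdot y_t)^3=\frac{p^{3/2}\kappa_3}{(mV)^{3/2}}\sum_i\big(z\cdot(\Delta_{t-1}-\gamma_i)\big)^3=-\frac{\delta\lambda_3}{\gamma^3}\big(\mathcal T(x)+o(1)\big).$$
With $\bar o$ the average over the second half, define
$$\hat{\mathcal T}(x)=-\frac{\gamma^3}{\delta\lambda_3N}\sum_t\operatorname{Re}\big(z\cdot(o_t-\bar o)\big)^3 .$$
This is a cubic form on $\hat U$, because $\operatorname{Re}(z\cdot y)^3=(x\cdot y)^3-3\|x\|^2(x\cdot y)(e\cdot y)^2$.

Consider $N^{-1/2}\sum_t\operatorname{Re}\big[(z\cdot y_t)^3-\mathbb E_{t-1}(z\cdot y_t)^3\big]$, a normalized martingale in a space of fixed dimension. By Lemma 2 and (10), the conditional moments of the projection of $y_t$ onto $\hat U\oplus\mathbb Re$ are within $o(1)$ of those of a centered Gaussian vector. The covariance of that vector is at most $3I$ and does not depend on $t$.

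Take any sequence of configurations and conditioning values, and pass to a subsequence along which this covariance converges in orthonormal coordinates. By the martingale central limit theorem, the sum converges in law to a centered Gaussian cubic form $\mathcal G$. On the unit sphere of $\hat U$ it satisfies
$$\mathbb E\mathcal G(x)^2\le C,\qquad\mathbb E(\mathcal G(x)-\mathcal G(x'))^2\le C\|x-x'\|^2 .$$
Dudley's inequality and Gaussian concentration give $\mathbb E\|\mathcal G\|^2\le Cm$.

It remains to account for centering at $\bar o$. With $\zeta_t=z\cdot y_t$, this changes the sample third moment by $-3\bar\zeta\,\overline{\zeta^2}+2\bar\zeta^3$, where bars denote time averages. By (10), $\mathbb E\sup_x|\bar\zeta|^2\le Cm/N$. Also $\sup_x|\overline{\zeta^2}|\le C$ with probability tending to one.

Altogether, $\eta_3:=\|\hat{\mathcal T}-\mathcal T|_{\hat U}\|/\gamma^3$ satisfies
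$$\limsup_{p\to\infty}\ \sup_{\mathcal W}\ \mathbb E\min\{1,\eta_3^2\}\le\frac{Cm}{\tau\lambda_3^2}. \tag{14}$$

**Step 3: decoding.** Among the offsets allowed by $\mathcal W$, choose $(\tilde\gamma_i)$ whose moments $\tilde S,\tilde{\mathcal T}$ minimize
$$\|\tilde S-\hat S\|/\gamma^2+\|\tilde{\mathcal T}-\hat{\mathcal T}\circ\Pi_{\hat U}\|/\gamma^3,$$
and output $\tilde w_i=\tilde w^*-\tilde\gamma_i$. By (13), the true offsets achieve at most $C(\eta_2+\eta_3)$. Lemma 4 then gives $\ell\le C\min\{1,\eta_2^2+\eta_3^2\}+o_{\mathbb P}(1)$. By (12) and (14), the limiting expected loss is at most $C(\lambda_2^{-2}+m\lambda_3^{-2})/\tau=C\tau^*/\tau$. ∎

## D Proof of the Upper Bound in Theorem 3

Now $N\sim p^{2+\nu}/2$, so $N^{-1/2}=o(1/p)$. Step 1 of Section C applies unchanged. With probability tending to one, it gives
$$\|\hat S-S\|=\tilde O(\delta),\qquad\|\tilde w^*-w^*\|=O(N^{-1/2}),\qquad\|\bar y\|=O(\delta p^{-\nu/2}),$$
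where $\bar y$ is the first-half average. By Step 3 of Section C, it suffices to estimate $\mathcal T$ consistently on $\hat U$.

Choose $e$ and $z$ as before, with $\|x\|=1$. In the second half, put
$$\tilde\Delta_t=\tilde w^*-\hat w_t,\qquad d_t=\Pi_{(\hat U\oplus\mathbb Re)^\perp}\tilde\Delta_{t-1}.$$
The vector $d_t$ is known before round $t$. It satisfies $z\cdot d_t=0$ and, by Lemma 3, $d_t=\Delta_{t-1}+\tilde O(\delta)$.

Differentiate (3) with $l=4$ at $z$ in the direction $d_t$. The second term drops out because $z\cdot z=z\cdot d_t=0$. The identity part of (10) drops out for the same reason. Hence
$$\mathbb E_{t-1}\big[(z\cdot y_t)^3(d_t\cdot y_t)\big]-3(z^\top\mathsf C_tz)(z^\top\mathsf C_td_t)=\frac{p^2\kappa_4}{(mV)^2}\sum_i(z\cdot v_i)^3(d_t\cdot v_i).$$
Since $z\cdot v_i=-x\cdot\gamma_i+o(1)$ and $d_t\cdot v_i=R+o(1)$, the right side equals
$$-\frac{k_4R}{p\,(mV)^2}\big(\mathcal T(x)+o(1)\big). \tag{15}$$

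Subtracting the first-half average from $o_t$ gives the observer $\tilde y_t=y_t-\bar y$. Let $\hat{\mathsf C}_t$ be $\mathsf C_t$ with $\tilde\Delta_{t-1}$ and $\hat S$ in place of $\Delta_{t-1}$ and $S$. The observer forms the cubic form
$$\Psi(x)=\frac1N\sum_t\operatorname{Re}\Big[(z\cdot\tilde y_t)^3(d_t\cdot\tilde y_t)-3(z^\top\hat{\mathsf C}_tz)(z^\top\hat{\mathsf C}_td_t)\Big].$$
It differs from (15) by four errors. Each is $o_{\mathbb P}(1/p)$, uniformly in $x$ because the dimension of $\hat U$ is fixed.

1. The martingale fluctuation is $O_{\mathbb P}(N^{-1/2})$, by Lemma 2(a).
2. Replacing $y_t$ by $\tilde y_t$ changes the conditional mean by $\tilde O(\delta\|\bar y\|+\|\bar y\|^2)$, because the third moments of $y_t$ are $\tilde O(\delta)$.
3. Replacing $\Delta_{t-1}$ by $\tilde\Delta_{t-1}$ in $\mathsf C_t$ costs $O(N^{-1/2})$.
4. To replace $S$ by $\hat S$, expand the product using $z\cdot\Delta_{t-1}=\tilde O(\delta)$ and $\Delta_{t-1}\cdot d_t=R+\tilde O(\delta)$. The change is $\tilde O(\delta^3)$ plus linear functionals of $\Delta_{t-1}$ and $d_t$, whose coefficients are bounded and do not depend on $t$. Summing $\Delta_t-\mu\Delta_{t-1}=\sqrt{V/(mp)}\,y_t$ shows that the time averages of $\Delta_{t-1}$ and $d_t$ have norm $O_{\mathbb P}(N^{-1/2})$.

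By Lemma 1(b), $k_4\ne0$. Therefore $-p(mV)^2\Psi/(k_4R)$ estimates $\mathcal T$ on $\hat U$ with error $o_{\mathbb P}(1)$, uniformly over $\mathcal W$. Decoding as in Section C gives $\ell\to0$ in probability. Since $\ell\le1$, it follows that $\mathcal R_p(\lceil p^{2+\nu}\rceil)\to0$. ∎
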